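\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Query Complexity of Reconstructing\\ Hypergraphs of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many additive queries are needed to reconstruct a hidden
hypergraph with $n$ vertices, $m$ edges, rank $d$ and arbitrary real
weights. For constant $d$, Bshouty and Mazzawi showed that
$O(m\log n/\log m)$ non-adaptive queries suffice. The hidden constant in
their proof is at least $d^d$. We drop the assumption that the rank is
constant and find the dependence on it. For an absolute constant $C$ and
$2^{Cd}\le m\le n^{1/d^5}$, the query complexity is
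$$
\Theta\left(\left(\frac32\right)^d\frac{m\log n}{\log m}\right),
$$
with constants independent of $d$.

For every rank $d\le\sqrt n$ and every $2\le m\le n$ we determine the query
complexity up to a factor polynomial in $d$. We do the same for
$n\le m\le\binom nd$ when $d\le\sqrt{\log n}$. The upper bounds are
non-adaptive, and the lower bounds hold for all deterministic algorithms.
\end{abstract}

\section{Introduction}
Let $G=(V,E,w)$ be a hypergraph on a known vertex set $V=[n]$. It has at most
$m$ edges, each a non-empty set of at most $d$ vertices, and each edge $e$ has
a non-zero real weight $w(e)$. The edges and the weights are hidden. We wish
to find them by asking \emph{additive queries}
$$
Q_G(S)=\sum_{e\in E,\ e\subseteq S}w(e),\qquad S\subseteq V.
$$
An algorithm is \emph{non-adaptive} if its queries are fixed before it sees
any answer, and \emph{adaptive} otherwise. As in \cite{BM}, we count only the
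queries, and we make no claim about running time.

For graphs, Choi and Kim \cite{CK} obtained the optimal bound
$O(m\log n/\log m)$ under restrictions on $m$ and on the weights. Bshouty and
Mazzawi removed these restrictions \cite{BM1,BM2} and then proved the same
bound for every constant rank \cite{BM}. Choi \cite{C13} later attained the
bound for graphs with a randomized polynomial time algorithm.

Much less was known about the role of the rank. The proof in \cite{BM} loses
factors of $d!$ and $(d+1)^d$. A better dependence on $d$, without the saving
of $\log m$, comes from work on sparse polynomials over $\Z_2$
\cite{RB,CDGK,B22}. A union bound turns an estimate of Bshouty \cite{B22} into
a non-adaptive algorithm with
$$
O\left(d\,m\,2^{dH_2(\min\{1/2,\ \log(2m)/d\})}\log n\right)
$$
queries, where $H_2$ is the binary entropy function. For large $m$ this is
$O(d2^dm\log n)$. Erginbas, Kang, Polito and Ramchandran \cite{EKPR} use only
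$O(md\log(n/d))$ adaptive queries, but they assume that weights do not cancel.

We show that for arbitrary weights the problem is governed by the function
$$
\Phi_d(m)=\begin{cases}
2^{dH_2((\log m)/d)}& 1\le m\le 2^{d/3},\\
(3/2)^d\,m& m\ge 2^{d/3}.
\end{cases}
$$
For $d^2\le n$ and $m\le n$, the query complexity is $\Phi_d(m)\log n/\log m$
up to a factor polynomial in $d$ (Theorem~\ref{T1}). For
$2^{Cd}\le m\le n^{1/d^5}$, a range that allows $d$ to be proportional to
$\log m$, the factor is an absolute constant (Theorem~\ref{T2}). For
$m=n^\alpha$ with $\alpha\ge1$, the term $(3/2)^d$ becomes $(3/2)^{d-\alpha}$
(Theorem~\ref{T3}). Figure~\ref{fig} compares the bounds.

\begin{figure}[ht]
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c|}
 & $m\le 2^{d/3}$ & $2^{Cd}\le m\le n^{1/d^5}$ & $m=n^\alpha$, $\alpha\ge1$\\
\hline
\cite{BM}, constant $d$ & $O_d(\log n)$ & $O_d(\frac{m\log n}{\log m})$ & $O_d(m)$\\
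\hline
\cite{B22} and union bound & $d^{O(1)}m\,\Phi_d(m)\log n$ & $d2^dm\log n$ & $d2^dm\log n$\\
\hline
Our upper bound & $d^{6}\Phi_d(m)\frac{\log n}{\log m}$ & $(\frac32)^d\frac{m\log n}{\log m}$ & $d^5(\frac32)^{d-\alpha}m$\\
\hline
Our lower bound & $d^{-3}\Phi_d(m)\frac{\log n}{\log m}$ & $(\frac32)^d\frac{m\log n}{\log m}$ & $(\frac32)^{d-\alpha}m$\\
\hline
\end{tabular}
\caption{Query bounds for arbitrary real weights, up to absolute constants.
Theorems~\ref{T1}--\ref{T3} give the exact conditions on $n$.}\label{fig}
\end{center}
\end{figure}

A direct union bound is wasteful because it treats every hypergraph as if it
were as hard to detect as the worst one. Our main tool, Lemma~\ref{kraft},
shows that few hypergraphs are hard to detect. It plays a role similar to that
of the codeword counting bound in \cite{KPS}. To save the factor $\log m$ we
follow the outline of \cite{CK,BM}: first control all small sub-hypergraphs,
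then apply an anti-concentration bound. The difficulty is to do this without
losing a factor that depends on~$d$ in the main term.

Section~2 sets up the notation and proves the counting lemma. Section~3 states
the three theorems and proves them.

\section{Preliminaries}
Logarithms are to base $2$. From now on, all constants hidden in $O$ and
$\Omega$ are absolute. We write $\lambda=3/2$.

\subsection{Polynomials}
All polynomials are multilinear and are identified with functions on
$\{0,1\}^n$. We write $f=\sum_Sf_Sx^S$, where $x^S=\prod_{i\in S}x_i$, and
$|f|$ for the number of non-zero coefficients. The formal derivative with
respect to the variables in $T$ is
$\partial_Tf=\sum_{S\supseteq T}f_Sx^{S\setminus T}$, and
$\partial_i=\partial_{\{i\}}$. If $\deg f\le d$ then
$\sum_i|\partial_if|\le d|f|$. Fixing a variable increases neither $|f|$ nor
the degree.

\subsection{Algebraic View of the Model}
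Let $\cG_{d,m}$ be the set of weighted hypergraphs on $[n]$ with rank at most
$d$ and at most $m$ edges. A \emph{search set} for $\cG_{d,m}$ is a set of
queries whose answers determine each member of $\cG_{d,m}$. A query evaluates
the polynomial $\sum_ew(e)x^e$ at a point of $\{0,1\}^n$.

Let $Z(n,m,d)$ be the least size of a \emph{detecting set}. This is a set
$X\subseteq\{0,1\}^n$ on which no real polynomial $f$ with $\deg f\le d$,
$1\le|f|\le m$ and $f_\emptyset=0$ vanishes identically. The next two lemmas
are standard; compare \cite{BM}.

\begin{lemma}\label{search}
There is a search set for $\cG_{d,m}$ of size $Z(n,2m,d)$. Every deterministic
algorithm that reconstructs $\cG_{d,m}$, adaptive or not, asks at least
$Z(n,m,d)$ queries in the worst case.
\end{lemma}
\begin{proof}
The polynomials of two members of $\cG_{d,m}$ differ in at most $2m$
coefficients, which gives the first claim. For the second, the queries asked
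on the hypergraph with no edges must form a detecting set.
\end{proof}

\begin{lemma}\label{integer}
If a real polynomial $f$ with $1\le|f|\le m$ vanishes on
$X\subseteq\{0,1\}^n$, then so does a non-zero polynomial that uses only
monomials of $f$ and whose coefficients are integers of absolute value at most
$m!$ with greatest common divisor $1$.
\end{lemma}
\begin{proof}
Vanishing on $X$ is a homogeneous linear system with a $(0,1)$-matrix and at
most $m$ unknowns. Apply Cramer's rule and divide by the greatest common
divisor.
\end{proof}

\subsection{Distributions}
Let $2/3\le q<1$ and $\gamma=\log\frac q{1-q}\ge1$. A \emph{random point} $x$
has independent coordinates, each equal to $1$ with probability $q$. For a
function $f$ we put $\mu(f)=\Pr[f(x)\ne0]$. The following is a variant of an
estimate in \cite{B22}, which builds on \cite{RB,CDGK}.

\begin{lemma}\label{weight}
Over any field, a non-zero polynomial $f$ of degree at most $k$ satisfies
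$\mu(f)\ge q^k|f|^{-\gamma}$ and $\mu(f)\ge(1-q)^k$.
\end{lemma}
\begin{proof}
We use induction on the number of variables; constants are trivial. Let
$g_0,g_1$ be the restrictions of $f$ to $x_1=0$ and $x_1=1$, so that
$\mu(f)=(1-q)\mu(g_0)+q\mu(g_1)$. If both are non-zero, both obey the bounds.
If $g_0=0$ then $f=x_1g_1$ and $\deg g_1\le k-1$, and the bounds follow. If
$g_1=0$ then $f=(1-x_1)g_0$, so $\deg g_0\le k-1$ and $|g_0|=|f|/2$. The
bounds follow because $(1-q)2^\gamma=q$.
\end{proof}

For $b=\log m$ we have $q^{-d}m^\gamma=q^{-(d-b)}(1-q)^{-b}$. Hence
\begin{equation}\label{phi}
\Phi_d(m)=\inf_{2/3\le q<1}q^{-d}m^{\gamma},
\end{equation}
and for $m>1$ the infimum is attained at $q=\max\{2/3,1-b/d\}$. By
(\ref{phi}), $\log\Phi_d(2^b)$ is increasing and concave in $b$. Since
$\Phi_d(1)=1$ and $\Phi_d(2)\le3d$, we get
\begin{equation}\label{double}
\Phi_d(2m)\le3d\,\Phi_d(m)\qquad\text{for all }m\ge1.
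\end{equation}

\subsection{Counting Sparse Polynomials}
In this subsection polynomials are over $\Z_p$, for a prime $p$. A
\emph{product weight} is a function $P(f)=\prod_SP_S(f_S)$, where $P_S\ge0$
and $\sum_{a\in\Z_p}P_S(a)\le1$ for each $S$. The first lemma removes a
constant factor from a sum at the price of a power of $P$.

\begin{lemma}\label{mix}
Let $\cF$ be a set of polynomials, any two of which differ in at least
$1/\theta$ coefficients. Let $P$ be a product weight, let $\beta\ge0$, and let
$a:\cF\to[0,1]$ satisfy $\sum_fa(f)\le2^\beta$. Then
$\sum_{f\in\cF}a(f)P(f)^{(\beta+1)\theta}\le1$.
\end{lemma}
\begin{proof}
Suppose that distinct $f,f'\in\cF$ differ in $t$ coefficients. The
arithmetic-geometric mean inequality on these coefficients gives
$P(f)^{1/t}+P(f')^{1/t}\le1$. Since $\theta\ge1/t$, also
$P(f)^\theta+P(f')^\theta\le1$.

If $P(f)^\theta\le1/2$ for all $f$, the sum is at most $2^\beta2^{-\beta-1}$.
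Otherwise one member has $P(f)^\theta=1-z$ with $z<1/2$, and all the others
have $P(f')^\theta\le z$. The sum is then at most
$1-z+2^\beta z^{\beta+1}\le1$.
\end{proof}

For $\eta,D>0$, call $\cF$ a \emph{$(k,\eta,D)$-family} if
\begin{itemize}
\item every $f\in\cF$ has degree at most $k$;
\item there is a function $r:\{0,1\}^n\to\Z_p$ with $\mu(f-r)\le\eta$ for all
$f\in\cF$;
\item $|f-f'|\le D$ for all $f,f'\in\cF$.
\end{itemize}
Its \emph{parameter} is $\theta=2\eta q^{-k}D^{\gamma-1}$. For distinct
$f,f'\in\cF$, Lemma~\ref{weight} gives
$2\eta\ge q^k|f-f'|^{-\gamma}\ge q^kD^{1-\gamma}/|f-f'|$. Therefore
\begin{equation}\label{distance}
|f-f'|\ge1/\theta .
\end{equation}

\begin{lemma}\label{kraft}
For every $d\ge1$ there is $A=O(d\log^2(2d))$ with the following property. If
$k\le d$, $\cF$ is a $(k,\eta,D)$-family with parameter $\theta$, and $P$ is a
product weight, then
$$\sum_{f\in\cF}P(f)^{A\theta}\le1.$$
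\end{lemma}
\begin{proof}
Put $\epsilon=1/(6d)$, $J=1+\log_{8/7}(6d+1)$ and $\beta=J\log(6d+1)$. Then
$\beta=O(\log^2(2d))$ and $2^\beta\ge36d$. We prove the lemma by induction on
$k$, for any number of variables, with $A$ replaced by $A_k$, where
$$A_0=1,\qquad A_k=(1+4\epsilon)A_{k-1}+4(\beta+1).$$
This suffices, because $A_k\le A_d=O(d\beta)$.

We may assume that $P$ is a probability distribution, that $P(f)>0$ on $\cF$,
and that $|\cF|\ge2$. In particular $D\ge1$. If $\eta\ge1/2$ then $\theta\ge1$
and there is nothing to prove. This covers $k=0$, since two distinct constants
force $\eta\ge1/2$. So let $k\ge1$ and $\eta<1/2$.

\medskip\noindent\textbf{Step 1: Good points.}
For $y\in\{0,1\}^n$, let $f^i$ and $r^i$ be obtained from $f$ and $r$ by
setting $x_1=y_1,\ldots,x_i=y_i$. Put $\eta_i=\mu(f^i-r^i)$ and
$Y_i=\eta_i+\epsilon\eta$. Split the times $0,\ldots,n$ into phases. The first
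phase starts at time $0$. A new phase starts as soon as $Y_i$ is at most $7/8$
of its value at the start of the current phase. Let $\rho_i$ be $1+\epsilon$
times the value of $Y$ at the start of the phase containing $i$. We call $y$
\emph{good for $f$} if $Y_i\le\rho_i$ for all $i$.

Fix $f\in\cF$ and let $y$ be a random point. Then $Y_i$ is a martingale with
$Y_0\le(1+\epsilon)\eta$ and $Y_i\ge\epsilon\eta$, so there are at most $J$
phases. Condition on the history up to the start of a phase. By the maximal
inequality for non-negative martingales, $Y$ exceeds $1+\epsilon$ times its
current value during this phase with probability at most $1/(1+\epsilon)$.
Hence
\begin{equation}\label{good}
\Pr[y\text{ is good for }f]\ge\left(\frac{\epsilon}{1+\epsilon}\right)^J=2^{-\beta}.
\end{equation}
Since $\frac87(1+\epsilon)\le\frac43$, a good $y$ satisfies
\begin{equation}\label{rho}
\rho_n\le\cdots\le\rho_0\le(1+\epsilon)^2\eta\le\tfrac32\eta,
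\qquad Y_i\le\rho_i\le\tfrac43Y_i .
\end{equation}
In particular $\eta_n<1$, and so the constant $f^n$ equals $r(y)$.

\medskip\noindent\textbf{Step 2: One variable.}
Fix $y$, an index $i\ge1$ and a polynomial $g$ in $x_{i+1},\ldots,x_n$. Let
$\cH$ be the set of all $h=\partial_if^{i-1}$, where $f\in\cF$, $y$ is good
for $f$, and $f^i=g$. Assume that $\cH$ is not empty. For such $f$ and $h$,
\begin{equation}\label{lift}
f^{i-1}=g+(x_i-y_i)h .
\end{equation}
Let $r'$ be the restriction of $r^{i-1}$ to $x_i=1-y_i$, and define
$$
\omega(h)=\begin{cases}
q\,\mu(g+h-r')&y_i=0,\\
2(1-q)\,\mu(g-h-r')&y_i=1.
\end{cases}
$$
If $y_i=0$ then $\omega(h)=\eta_{i-1}-(1-q)\eta_i$. If $y_i=1$ then
$\omega(h)=2(\eta_{i-1}-q\eta_i)\le2Y_{i-1}-2qY_i$. By (\ref{rho}) and
$2q\ge4/3$,
\begin{equation}\label{omega}
\omega(h)\le\rho_{i-1}\ \text{ if }y_i=0,\qquad
\omega(h)\le2\rho_{i-1}-\rho_i\ \text{ if }y_i=1 .
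\end{equation}
In both cases $\omega(h)\le3\eta$.

For $h,h'\in\cH$, the polynomial $(x_i-y_i)(h-h')$ is a restriction of a
difference of two members of $\cF$, so it has at most $D$ monomials. Thus, for
$t>0$, the set $\cH_t=\{h\in\cH:\omega(h)\le t\eta\}$ is a
$(k-1,t\eta/q,D)$-family if $y_i=0$, and a $(k-1,t\eta/(2-2q),D/2)$-family if
$y_i=1$. Since $2^\gamma=q/(1-q)$, its parameter is $t\theta$ in both cases.

We now define two product weights for $h$. Let $P^i$ be the distribution of
$F^i$ when the polynomial $F$ is drawn from $P$. Its coefficients are
independent, because they are sums of disjoint sets of coefficients of $F$.
Put
$$
R(h)=\frac{P^{i-1}(g+(x_i-y_i)h)}{P^i(g)} .
$$
This is the conditional distribution of $\partial_iF^{i-1}$ given $F^i=g$. The
conditioning acts separately on each pair of coefficients indexed by $S$ and
$S\cup\{i\}$, so $R$ is a product weight. If $y_i=0$ let $R'=R$. If $y_i=1$
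let
$$
R'(h)=\sqrt{P^{i-1}(g+(x_i-1)h)}
=\prod_S\sqrt{P^{i-1}_S(g_S-h_S)\,P^{i-1}_{S\cup\{i\}}(h_S)} .
$$
By the Cauchy--Schwarz inequality, $R'$ is also a product weight.

Let $t(h)$ be the least of the $18d$ numbers $\epsilon,2\epsilon,\ldots,3$ for
which $h\in\cH_{t(h)}$, and let
$$a(h)=\max\{R(h),R'(h)\}^{A_{k-1}t(h)\theta}.$$
Apply the induction hypothesis to each of the $18d$ families $\cH_t$, once
with $R$ and once with $R'$. This gives $\sum_{h\in\cH}a(h)\le36d\le2^\beta$.
Since $\cH=\cH_3$, Lemma~\ref{mix} and (\ref{distance}) yield
\begin{equation}\label{local}
\sum_{h\in\cH}b(h)\le1,\qquad\text{where } b(h)=a(h)R(h)^{3(\beta+1)\theta}.
\end{equation}

\medskip\noindent\textbf{Step 3: All variables.}
Keep $y$ fixed, and let $y$ be good for $f$. Let $\omega_i$ and $b_i(f)$ be
the values of $\omega$ and $b$ in Step~2 for $g=f^i$ and
$h=\partial_if^{i-1}$. By (\ref{lift}) and $f^n=r(y)$, the polynomial $f$ is
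determined by these $n$ derivatives. Sum over the first derivative with $f^1$
fixed, then over the second with $f^2$ fixed, and so on. By (\ref{local}),
\begin{equation}\label{global}
\sum_{f\in\cF:\ y\text{ good for }f}\ \prod_{i=1}^nb_i(f)\le1 .
\end{equation}

We bound the product from below. Let $s_i=-\log P^i(f^i)$, so that
$s_0\ge\cdots\ge s_n\ge0$. At step $i$ we have $-\log R(h)=s_{i-1}-s_i$. Let
$c_i=-\log\max\{R(h),R'(h)\}$. Then $0\le c_i\le s_{i-1}-s_i$, and if $y_i=1$
then also $c_i\le s_{i-1}/2$. In both cases, (\ref{omega}) gives
$$
\omega_ic_i\le(\rho_{i-1}-\rho_i)s_{i-1}+\rho_i(s_{i-1}-s_i)
=\rho_{i-1}s_{i-1}-\rho_is_i .
$$
So $\sum_i\omega_ic_i\le(1+\epsilon)^2\eta s_0$ and $\sum_ic_i\le s_0$. Since
$t(h)\le\omega(h)/\eta+\epsilon$,
$$
-\log\prod_ib_i(f)\le
\Bigl(\bigl((1+\epsilon)^2+\epsilon\bigr)A_{k-1}+3(\beta+1)\Bigr)\theta s_0
\le A'\theta s_0,
$$
where $A'=A_k-(\beta+1)$. That is, $\prod_ib_i(f)\ge P(f)^{A'\theta}$.

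Insert this into (\ref{global}) and average over a random point $y$. By
(\ref{good}) we get $\sum_{f\in\cF}P(f)^{A'\theta}\le2^\beta$. A last
application of Lemma~\ref{mix}, with $a(f)=P(f)^{A'\theta}$, gives
$\sum_{f\in\cF}P(f)^{A_k\theta}\le1$.
\end{proof}

\begin{lemma}\label{count}
Let $k\le d$, $s,v\ge1$, $\eta>0$ and $r:\{0,1\}^v\to\Z_p$. The number of
polynomials $f$ over $\Z_p$ in $v$ variables with $\deg f\le k$, $|f|\le s$
and $\mu(f-r)\le\eta$ is at most $2^\ell$, where
$$\ell=O\left(d^2\log^2(2d)\cdot\eta\,q^{-k}(2s)^\gamma\cdot\log(pv)\right).$$
\end{lemma}
\begin{proof}
These polynomials form a $(k,\eta,2s)$-family. Let $M\le(v+1)^d$ be the number
of sets $S$ of size at most $k$. For these sets put $P_S(0)=1-1/(2M)$ and
$P_S(a)=1/(2Mp)$ for $a\ne0$. For the other sets put $P_S(0)=1$. Every member
of the family has $P(f)\ge\frac12(2Mp)^{-s}$. By Lemma~\ref{kraft} we may take
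$\ell=A\theta\,(1+s\log(2Mp))$ with $\theta=2\eta q^{-k}(2s)^{\gamma-1}$.
\end{proof}

\subsection{Anti-Concentration}
We claim no novelty for the last tool. Its form for the uniform distribution
was conjectured in \cite{KKWY}. Up to the constant, it follows from the bound
of \cite{OAI} on the average sensitivity of polynomial threshold functions;
see also \cite{Gre} for the closely related polynomial Littlewood--Offord
bound. We include a proof to keep the paper self-contained.

\begin{lemma}\label{anti}
Let $q=2/3$, let $f$ be a real polynomial of degree at most $d$, and let
$I\subseteq[n]$. Then
$$\sum_{i\in I}\Pr[f(x)=0,\ \partial_if(x)\ne0]\le21d\sqrt{|I|}.$$
\end{lemma}
\begin{proof}
Let $F$ be the indicator of $f\ne0$. First suppose that $f$ has $k$ variables
and that the distribution is uniform. Let $V_t$ be the space of polynomials of
degree at most $t$, with $V_t=0$ for $t<0$. Let $\Pi_t$ be the orthogonal
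projection onto $V_t$, and let $M$ be multiplication by $F$, which is also an
orthogonal projection. In the Fourier basis, $M_{S,T}=\hat F(S\triangle T)$.
In particular $\operatorname{tr}(M\Pi_t)=\hat F(\emptyset)\dim V_t$.

The positive semidefinite operator $\Pi_tM\Pi_t$ fixes every element of
$fV_{t-d}$. This space has dimension
$\operatorname{rank}(M\Pi_{t-d})\ge\operatorname{tr}(M\Pi_{t-d})$. Hence
\begin{align*}
\sum_{|S|\le t<|T|}\hat F(S\triangle T)^2
&=\operatorname{tr}(M\Pi_t)-\operatorname{tr}\bigl((\Pi_tM\Pi_t)^2\bigr)\\
&\le\operatorname{tr}(M\Pi_t)-\operatorname{tr}(M\Pi_{t-d})
\le\dim V_t-\dim V_{t-d}.
\end{align*}
Sum over $t=0,\ldots,k$ and divide by $2^k$. With $S$ a uniformly random set,
$$\sum_U\hat F(U)^2\ \mathbb{E}\max\{0,|S\triangle U|-|S|\}\le d .$$
Here $|S\triangle U|-|S|$ is a sum of $|U|$ independent signs. Its second
moment is $|U|$ and its fourth is at most $3|U|^2$, so by H\"older's
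inequality the expectation is at least $\frac12\sqrt{|U|/3}$. Therefore the
total influence of $F$, that is, the expected number of coordinates whose flip
changes $F$, is
$$4\sum_U|U|\hat F(U)^2\le4\sqrt k\cdot2\sqrt3\,d\le14d\sqrt k .$$

Now let $q=2/3$. Draw the coordinates outside $I$ first. Set each coordinate
in $I$ to $1$ with probability $1/3$. Call the remaining ones \emph{free}, and
draw them uniformly. By the above, the expected number of free coordinates
whose flip changes $F$ is at most $14d\sqrt{|I|}$. The event that flipping
$x_i$ changes $F$ is independent of whether $i$ is free, and it contains the
event $f(x)=0\ne\partial_if(x)$. Dividing by $2/3$ gives the lemma.
\end{proof}

\section{Reconstructing Hypergraphs}
We can now prove our results. The lower bounds refer to deterministic
algorithms that reconstruct $\cG_{d,m}$, adaptive or not.

\begin{theorem}\label{T1}
For all $1\le d\le n$ and $2\le m\le n^d$, the class $\cG_{d,m}$ has a search
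set of size
$$O\left(d^6\,\frac{\Phi_d(m)\log n}{\log m}\right).$$
If $d^2\le n$ and $m\le n$, then $\Omega(d^{-3}\Phi_d(m)\log n/\log m)$
queries are necessary.
\end{theorem}

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that for $m\ge2^{Cd}$ the class
$\cG_{d,m}$ has a search set of size
$$O\left(\left(\frac32\right)^dm\left(\frac{\log n}{\log m}+d^5\right)\right).$$
If also $m\le n$, then $\Omega((3/2)^dm\log n/\log m)$ queries are necessary.
The bounds match up to an absolute constant when $2^{Cd}\le m\le n^{1/d^5}$.
\end{theorem}

\begin{theorem}\label{T3}
Let $n\ge2^{d^2}$ and $n\le m=n^\alpha\le\binom nd$. Then $\cG_{d,m}$ has a
search set of size $O(d^5(3/2)^{d-\alpha}m)$, and $\Omega((3/2)^{d-\alpha}m)$
queries are necessary.
\end{theorem}

By Lemma~\ref{search} it is enough to estimate $Z$.

\subsection{The Upper Bounds}
The upper bounds follow from two lemmas.

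\begin{lemma}\label{small}
For all $n\ge2$ and $m,d\ge1$,
$$Z(n,m,d)=O\left(d^2\log^2(2d)\,\Phi_d(2m)\log n\right).$$
\end{lemma}

\begin{lemma}\label{large}
There is an absolute integer constant $C$ with the following property. Let
$m\ge2^{Cd}$. Let $j=0$, or let $j\ge1$ be an integer such that $n\ge2^{d^2}$
and $n^{j+C}\le m\le2n^d$. Then $Z(n,m,d)=O(N_0)$, where
$$N_0=\lambda^{d-j}m\left(\frac{\log n}{\log m}+d^5\right).$$
\end{lemma}

We apply both with $2m$ in place of $m$. Lemma~\ref{large} with $j=0$ gives
the upper bound in Theorem~\ref{T2}. Since $\log m\le d\log n$, it also gives
the one in Theorem~\ref{T1} for $m\ge2^{Cd}$. For $m<2^{Cd}$ we have
$\log m=O(d)$, and Lemma~\ref{small} with (\ref{double}) gives
$O(d^5\log^2(2d)\Phi_d(m)\log n/\log m)$. For Theorem~\ref{T3} take
$j=\max\{0,\lfloor\alpha\rfloor-C\}$. There the condition $m\ge2^{Cd}$ can
fail only if $d<C$, and then $n\le m<2^{C^2}$ and the bound is trivial.

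\begin{proof}[Proof of Lemma~\ref{small}]
By Lemma~\ref{integer}, it is enough to find a set on which no polynomial $f$
over $\Z_2$ with $\deg f\le d$ and $1\le|f|\le m$ vanishes. Put
$\Phi=\Phi_d(2m)$, and choose $q$ with $q^{-d}(2m)^\gamma=\Phi$. By
Lemma~\ref{weight}, each such $f$ has $2^{t-1}<\Phi\mu(f)\le2^t$ for some
integer $t\ge1$. By Lemma~\ref{count}, at most $2^{K2^t}$ polynomials belong
to a given $t$, where $1\le K=O(d^2\log^2(2d)\log n)$. Take
$\lceil4K\Phi\rceil$ independent random points. The probability that some $f$
vanishes on all of them is at most $\sum_{t\ge1}2^{K2^t}e^{-2K2^t}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{large}]
Let $q=2/3$, so that $\gamma=1$. We use sufficiently large absolute constants
$C_1$, $C_2$ and $C$, chosen in this order. Note that $j<d$. Put
$$u=\frac{m}{9^d\log m}\ge m^{0.9}.$$

A \emph{candidate} is an integer polynomial $f$ with $\deg f\le d$,
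$1\le|f|\le m$, $f_\emptyset=0$, and coefficients of absolute value at most
$m!$. By Lemma~\ref{integer} we need a set on which no candidate vanishes. We
will give each candidate, reduced modulo a prime, a description that is short
when the candidate is hard to detect.

\medskip\noindent\textbf{The prime.}
Let $W$ be the set of variables that occur in a candidate $f$. Then
$|W|\le dm<m^2$. A non-zero value of $f$ or of some $\partial_if$ has absolute
value at most $m\cdot m!\le2^{m^2}$, so it has at most $m^2$ prime factors. By
averaging, one of the first $m^5$ primes, $p$, satisfies
\begin{equation}\label{prime}
\Pr[\,f(x)\text{ or some }\partial_if(x)\text{ is a non-zero multiple of }p\,]\le1/m .
\end{equation}
Fix such a prime for each candidate, and denote reduction modulo $p$ by a bar.
Since $\log p=O(\log m)$, a list of $O(u)$ monomials with coefficients in
$\Z_p$ can be written with
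\begin{equation}\label{list}
O(ud\log(mn))=O(3^{-d}N_0)
\end{equation}
bits.

\medskip\noindent\textbf{The union bound.}
Consider events of the form ``at least $t$ of $g_1(x),g_2(x),\ldots$ are
non-zero'', where the $g_i$ are polynomials of degree at most $d$ modulo one
of the first $m^5$ primes and $\sum_i|g_i|\le u$. Let $\cE$ be the set of
those that have probability at least $3^{-d}/4$. By (\ref{list}),
$\log|\cE|=O(3^{-d}N_0)$. Define
$$
\Gamma(f)=\max_{E\in\cE}\ \Pr[E]\,\log\frac1{\Pr[\bar f(x)=0\mid E]},
$$
which depends only on $(p,\bar f)$. The whole cube is in $\cE$ (take $t=0$).
So by (\ref{prime}) and Lemma~\ref{weight},
\begin{equation}\label{trivial}
\Gamma(f)\ge\mu(\bar f)\ge\mu(f)/2\ge3^{-d}/2 .
\end{equation}
We will prove that
\begin{equation}\label{goal}
(p,\bar f)\text{ can be recovered from a string of }O(N_0\Gamma(f))\text{ bits.}
\end{equation}

Assume (\ref{goal}), and take $N=\lceil C'N_0\rceil$ independent random
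points, with $C'$ a large constant. By the Chernoff bound, with probability at
least $1-|\cE|e^{-3^{-d}N/32}\ge3/4$, every $E\in\cE$ contains at least
$N\Pr[E]/2$ of the points. Now fix a pair $(p,\bar f)$, let $\ell\ge1$ be the
length of its string, and let $E$ attain $\Gamma(f)$. Condition on which of
the points lie in $E$. We see that the probability that at least $N\Pr[E]/2$
points lie in $E$ and $\bar f$ vanishes on all of them is at most
$2^{-N\Gamma(f)/2}\le2^{-2\ell-2}$. The sum over all pairs is at most
$\sum_{\ell\ge1}2^\ell2^{-2\ell-2}=1/4$. So with probability at least $1/2$ no
candidate vanishes on the $N$ points.

It remains to prove (\ref{goal}). By (\ref{list}) and (\ref{trivial}), we can
afford to write down $p$ and any list of $O(u)$ monomials. The next lemma
gives the lower bounds on $\Gamma(f)$ that pay for the rest.

\begin{lemma}\label{event}
Let $k\ge2^{C_1d}$ and $\nu\ge3^{-d}$. Let $I$ be a union of disjoint sets of
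variables $I_1,\ldots,I_k$, each of size at most $2\cdot9^d$. Suppose that
$\sum_{i\in I}|\partial_if|\le u$ and that
$\Pr[\exists i\in I_l:\partial_if(x)\ne0]\ge\nu$ for each $l$. Then
$\Gamma(f)\ge(\nu\log k)/16$.
\end{lemma}
\begin{proof}
With probability at least $\nu/2$, at least $\nu k/2$ of the $k$ given events
occur. Let $E$ be the event that $\partial_i\bar f(x)\ne0$ for at least
$\nu k/2$ indices $i\in I$. By (\ref{prime}), $\Pr[E]\ge\nu/2-1/m\ge\nu/4$, so
$E\in\cE$. By (\ref{prime}), Lemma~\ref{anti} and Markov's inequality,
$$
\Pr[E\text{ and }\bar f(x)=0]\le\frac1m+\frac{21d\sqrt{2\cdot9^dk}}{\nu k/2}.
$$
Since $k\le u\le m$, it follows that
$\Pr[\bar f(x)=0\mid E]\le2^{O(d)}k^{-1/2}\le k^{-1/4}$.
\end{proof}

\noindent\textbf{The variables.}
Writing down $W$ takes $O(|W|\log n)$ bits. If $j\ge1$ then $|W|\le n\le u$,
which we can afford. If $j=0$ we can afford it by the following lemma. This is
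the step in which no factor depending on $d$ may be lost.

\begin{lemma}\label{vars}
$|W|\le u+O(\lambda^dm\,\Gamma(f)/\log m)$.
\end{lemma}
\begin{proof}
Call $i\in W$ \emph{rare} if $|\partial_if|\le m^{1/4}$. At most $dm^{3/4}$
variables of $W$ are not rare. Let $k=\lfloor m^{1/4}\rfloor$. We build
disjoint sets $I_1,\ldots,I_k$ in turn, and write $E_l$ for the event that
$\partial_if(x)\ne0$ for some $i\in I_l$. Start with $I_l=\emptyset$. As long
as some unused rare variable would increase $\Pr[E_l]$ by at least $9^{-d}/2$,
add it to $I_l$. Then $|I_l|\le2\cdot9^d$, and the union $I$ of these sets has
$\sum_{i\in I}|\partial_if|\le2\cdot9^d\sqrt m\le u$.

Let $H$ consist of the variables of $W$ that are not rare, the variables in
$I$, and the variables that occur in $\partial_if$ for some $i\in I$. Then
$|H|\le m^{0.9}\le u$, and each $E_l$ depends only on the variables in $H$. If
$W=H$ we are done. Otherwise some rare variable was never used. Its derivative
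is non-zero with probability at least $3^{-d}$, so no $I_l$ is empty. Fix $l$
for which $\nu=\Pr[E_l]$ is smallest. Then $\nu\ge3^{-d}$ by
Lemma~\ref{weight}, and Lemma~\ref{event} gives $\nu=O(\Gamma(f)/\log m)$.

Write $f=\sum_Tc_Tx^T$, where the sets $T$ are disjoint from $H$ and the $c_T$
are non-zero polynomials in the variables of $H$. Let $T\ne\emptyset$ and
$i\in T$. Under any assignment to $H$ with $c_T\ne0$, the polynomial
$\partial_if$ stays non-zero, since it contains $x^{T\setminus\{i\}}$. By
Lemma~\ref{weight}, and because $i$ is rare and was never used,
$$
3^{-d}\Pr[c_T(x)\ne0,\ x\notin E_l]\le\Pr[\partial_if(x)\ne0,\ x\notin E_l]<9^{-d}/2 .
$$
Thus $\mu(c_T)\le\nu+3^{-d}/2\le2\nu$. Since $\deg c_T\le d-|T|$,
Lemma~\ref{weight} gives $1\le2\nu\lambda^{d-|T|}|c_T|$. Finally,
$t\lambda^{-t}\le1$ for all $t\ge1$, and so
$$
|W\setminus H|\le\sum_T|T|\le2\nu\lambda^d\sum_T|T|\lambda^{-|T|}|c_T|
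\le2\nu\lambda^dm .\qedhere
$$
\end{proof}

\noindent\textbf{The monomials.}
From now on $p$ and $W$ are known, and $\log(p|W|)=O(\log m)$.

\begin{lemma}\label{piece}
Let $g$ be an integer polynomial in the variables of $W$ with $\deg g\le d$,
$1\le|g|\le m$ and $\mu(g)\le\nu\le1$. Then $\bar g$ can be described with
$$O\left(d^2\log^2(2d)\,\nu\lambda^{d-j}|g|\log m\right)$$
bits, plus $O(3^{-d}N_0/n)$ bits if $j\ge1$.
\end{lemma}
\begin{proof}
Note that $\nu\ge3^{-d}$. Round $\nu$ up to a power of $2$, and write down
$\nu$ and $|g|$ with $O(\log m)$ bits. If $j=0$ this is within the bound,
since $\nu\lambda^d|g|\ge1$ by Lemma~\ref{weight}. We then give the index of
$\bar g$ among the polynomials counted in Lemma~\ref{count} with $r=0$.

Let $j\ge1$. Let $H$ be the set of all $i$ with
$\Pr[g(x)=0\ne\partial_ig(x)]>9^{-d}/d$. By Lemma~\ref{anti},
$|H|\le2^{O(d)}$. Let $T\subseteq W\setminus H$ have size $j$. Suppose that
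$g(x)=0\ne\partial_Tg(x)$. Then $g$ has both zero and non-zero values on the
subcube through $x$ in the directions $T$. So this subcube has a point $z$
with $g(z)=0\ne\partial_ig(z)$ for some $i\in T$. The subcube has at most
$3^j$ times the probability of $z$. Hence
$$\mu(\partial_Tg)\le\nu+3^jj\,9^{-d}/d\le2\nu .$$

Order these sets $T$ lexicographically, and assign each monomial of $g$ to the
first $T$ that it contains. This gives $g=g'+\sum_Tx^Tg^{(T)}$, where each
monomial of $g'$ has fewer than $j$ variables outside $H$. We list $H$, the
terms of $\bar g'$, and all the numbers $|g^{(T)}|$. Together with $\nu$ and
$|g|$, these are at most $(n+1)^j2^{O(d^2)}\le n^{j+O(1)}\le u/n$ items. As in
(\ref{list}), they take $O(3^{-d}N_0/n)$ bits.

Next we describe the polynomials $\bar g^{(T)}$ in order, skipping those with
$g^{(T)}=0$. We have
$$\partial_Tg=g^{(T)}+\partial_T\sum_{T'<T}x^{T'}g^{(T')}.$$
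So $\mu(\bar g^{(T)}-r)\le2\nu$ for a function $r$ that is already known.
Also $\deg g^{(T)}\le d-j$. By Lemma~\ref{count},
$O(d^2\log^2(2d)\nu\lambda^{d-j}|g^{(T)}|\log m)$ bits suffice, plus one bit
for rounding, which we charge to the listed item $|g^{(T)}|$. Summing over $T$
proves the lemma.
\end{proof}

We finish the description of $\bar f$ in two cases.

\medskip\noindent\textbf{Case 1}: $\log m\le C_2d^2$. Then $j=0$, because
$C>C_2$. Apply Lemma~\ref{piece} to $g=f$ with $\nu=\mu(f)\le2\Gamma(f)$. It
uses $O(d^4\log^2(2d)\lambda^dm\,\Gamma(f))=O(N_0\Gamma(f))$ bits.

\medskip\noindent\textbf{Case 2}: $\log m>C_2d^2$. Put
$k=\lfloor m^{1/(8d)}\rfloor$. Since
$(\log m)/d\ge\max\{C_2d,\sqrt{C_2\log m}\}$, we have $k\ge2^{C_1d}$ and
$m/k\le u$. Call $i\in W$ \emph{light} if $|\partial_if|\le m/k^2$. At most
$dk^2$ variables of $W$ are not light. So the number of monomials of $f$ with
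no light variable is at most $(dk^2+1)^d\le2^{d^2}m^{1/4}\le u$. If there are
fewer than $k$ light variables, then $|f|\le2u$ and we list $\bar f$.

Otherwise let $I$ be a set of $k$ light variables with the largest values of
$\mu(\partial_if)$, and let $\nu\ge3^{-d}$ be the smallest of these values.
Lemma~\ref{event}, with singletons as the sets $I_l$, gives
$\nu\log m=O(d\,\Gamma(f))$. We list the at most $2u$ terms of $\bar f$ that
meet $I$ or have no light variable. We mark the light variables outside $I$,
using one bit for each variable of $W$. For each marked $i$ we have
$\mu(\partial_if)\le\nu$, and we describe $\partial_i\bar f$ by
Lemma~\ref{piece}. These data determine $\bar f$. Since
$\sum_i|\partial_if|\le dm$, the derivatives take
$$
O\left(d^4\log^2(2d)\lambda^{d-j}m\,\Gamma(f)+3^{-d}N_0\right)=O(N_0\Gamma(f))
$$
bits. This proves (\ref{goal}), and with it Lemma~\ref{large}.
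\end{proof}

\subsection{The Lower Bounds}
Indicators of subcubes are the usual hard instances for sparse polynomials
\cite{RB,CDGK,B22}. We multiply such an indicator by an arbitrary sparse
polynomial, so that each subcube must contain a whole detecting set.

\begin{lemma}\label{subcube}
Let $n\ge d^2$, and let $a,b\ge0$ be integers with $k=a+b<d$. Then, with
$0^0=1$,
$$Z(n,m,d)\ge\frac{k^k}{2a^ab^b}\ Z\left(n-k,\lfloor m/2^b\rfloor,d-k\right).$$
\end{lemma}
\begin{proof}
Let $X$ be a detecting set of size $Z(n,m,d)$. Choose disjoint sets
$A,B\subseteq[n]$ of sizes $a,b$ uniformly at random. A point with $t$ ones
equals $1$ on $A$ and $0$ on $B$ with probability at most
$$
\frac{t^a(n-t)^b}{n(n-1)\cdots(n-k+1)}
\le2\left(\frac tn\right)^a\left(1-\frac tn\right)^b\le\frac{2a^ab^b}{k^k}.
$$
Fix $A,B$ for which at most this fraction of $X$ has that property. Let $g$ be
a non-zero polynomial in the other $n-k$ variables, with no constant term,
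$\deg g\le d-k$ and $|g|\le m/2^b$. Then $g\cdot x^A\prod_{i\in B}(1-x_i)$ has
degree at most $d$, at most $m$ monomials and no constant term. So it is
non-zero at a point of $X$, and this point equals $1$ on $A$ and $0$ on $B$.
These points therefore form a detecting set for the polynomials $g$.
\end{proof}

Note that $n-k\ge n/2$ in Lemma~\ref{subcube}. We combine the lemma with two
standard bounds. First, by linear algebra, $Z(n',s,d')\ge s$ whenever there
are $s$ non-constant monomials of degree at most $d'$ in $n'$ variables.
Second,
\begin{equation}\label{coins}
Z(n',s,1)=\Omega\left(\frac{s\log n}{\log s}\right)
\qquad\text{for }2\le s\le n\text{ and }n'\ge n/2 .
\end{equation}
For $s>\sqrt n$ this follows from $Z(n',s,1)\ge\min\{s,n'\}$. For
$s\le\sqrt n$ put $t=\lfloor s/2\rfloor$. A detecting set $X$ distinguishes
all sums of $t$ distinct variables, so
$(t+1)^{|X|}\ge\binom{n'}t\ge n^{t/2}$.

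\medskip\noindent\textbf{Case 1}: $2^{d/3+1}\le m\le n$ and $n\ge d^2$. Take
$b=\lfloor(d-1)/3\rfloor$ and $a=2b$. Then $\lfloor m/2^b\rfloor\ge2$ and
$k^k/(a^ab^b)=2^b\lambda^{3b}$. Since $3b\ge d-3$, Lemma~\ref{subcube} and
(\ref{coins}) give $Z(n,m,d)=\Omega(\lambda^dm\log n/\log m)$. This is the
lower bound of Theorem~\ref{T2}, and it implies that of Theorem~\ref{T1} in
this range.

\medskip\noindent\textbf{Case 2}: $2\le m<2^{d/3+1}$, $m\le n$ and
$n\ge d^2$. Take $b=\lfloor\log m\rfloor-1<d/3$ and $k=d-1$. Since
$k^k/(a^ab^b)\ge\binom kb$, Lemma~\ref{subcube} and (\ref{coins}) give
$Z(n,m,d)=\Omega(\binom{d-1}b\log n)$. By (\ref{double}),
$$
\Phi_d(m)\le9d^2\,2^{dH_2(b/d)}\le9d^2(d+1)\binom db=O(d^3)\binom{d-1}b .
$$
This completes the proof of Theorem~\ref{T1}.

\medskip\noindent\textbf{Case 3}: $n\ge2^{d^2}$ and
$n\le m=n^\alpha\le\binom nd$. Let $t=\lceil\alpha\rceil+1$. If $t\ge d$, the
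bound $Z(n,m,d)\ge m$ suffices. Otherwise take $b=\lfloor(d-t)/3\rfloor$ and
$a=2b$, so that $d-k\ge t$. Since $(2d)^d\le n$, the number of monomials of
degree $t$ in $n-k$ variables is at least $(n/(2d))^t\ge n^{t-1}\ge m$. So
Lemma~\ref{subcube} gives
$$
Z(n,m,d)\ge\tfrac12\,2^b\lambda^{3b}\lfloor m/2^b\rfloor=\Omega(\lambda^{d-\alpha}m).
$$
This completes the proof of Theorem~\ref{T3}.\qed

\end{document}
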